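\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Optimal Mechanisms for Quantum Local Differential Privacy\\ on Many Registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
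\maketitle

\begin{abstract}
Quantum local differential privacy (QLDP) protects a user's quantum state against
every measurement. Guan proved that depolarizing noise maximizes the fidelity and
trace distance utilities among unital $\epsilon$-QLDP mechanisms. Later work
extended this to all mechanisms, to approximate privacy, and to adversaries with an
entangled reference. These results treat the state as a single register, and on $n$
qubits they require $\epsilon\approx n\ln2$ for any constant utility.

This paper studies the same optimization for $n$ registers of dimension $d$.
Privacy is required for the whole state, and the utility is that of the worst
register, so $n=1$ is Guan's problem. We prove that depolarizing noise is optimal
exactly when its utility is at least $1-1/n$. For every fixed utility
$f\in(1/d,1)$, the least privacy parameter is $nR+\ln n+O(1)$, with an explicit rate
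$R<\ln d$. For $f>2/(d+1)$ we determine it up to $o(1)$. These values are attained
by mixing a random Pauli error of fixed weight with a small amount of complete
noise. We also find the optimal rate under approximate privacy and an exactly optimal
mechanism under entanglement-assisted privacy. In contrast with the classical case,
the pure rate is strictly larger than the approximate rate, by a factor that tends
to $d+1$ at high privacy.
\end{abstract}

\section{Introduction}
A user of a quantum cloud service or network hands a quantum state to a party that
may not be trusted. Quantum local differential privacy (QLDP)~\cite{HRF} limits what
this party can learn. The user applies a noise mechanism before releasing the state,
so that no change of input can change the probability of a measurement outcome by
more than a factor $e^\epsilon$.

The noise should disturb the state as little as possible. Guan~\cite{Guan} proved
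that, among unital $\epsilon$-QLDP mechanisms on a system of qubits of total
dimension $D$, the best worst-case fidelity and the best worst-case anti-trace
distance both equal
\begin{equation}\label{eq:guan}
\frac{e^\epsilon}{e^\epsilon+D-1},
\end{equation}
and that only depolarizing noise attains this value. Nuradha, Bhalerao and
Leditzky~\cite{NBL} removed the unitality assumption and found the optimum
$(e^\epsilon+\delta(D-1))/(e^\epsilon+D-1)$ under $(\epsilon,\delta)$-QLDP. Li, Guan
and Ying~\cite{LGY} showed that depolarizing noise remains optimal against an
adversary who holds an entangled reference system.

As observed in~\cite{Guan}, the value \eqref{eq:guan} decays exponentially with the
number of qubits. A large record, however, usually consists of several registers,
such as the features of a data point or the probes of a sensor. It is then natural
to ask that every register be released accurately while the whole record stays
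private. This leads to two questions.
\begin{enumerate}
\item For which records and privacy levels is depolarizing noise still optimal?
\item When it is not, what is the optimal trade-off, and which mechanism attains it?
\end{enumerate}

We answer the first question exactly and the second up to a bounded or vanishing
additive error in $\epsilon$. For example, to release each of $n$ qubits with
fidelity $0.6$, depolarizing the whole record needs $\epsilon\approx0.693n$, and
depolarizing each qubit needs $\epsilon\ge0.405n$. The optimum is
$\epsilon\approx0.054n$.

Symmetry alone settles the one-register problem, because it leaves a one-parameter
family of channels. With $n$ registers it leaves $n$ parameters, and privacy still
has to be verified for entangled inputs and measurements. Most of our work goes into
this verification.

The contributions of this paper are:
\begin{enumerate}
\item \emph{Characterizing} the range in which depolarizing noise is optimal among all
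mechanisms (Theorem~\ref{thm:dep}). The case $n=1$ is the main theorem
of~\cite{Guan}, including uniqueness, without the unitality assumption.
\item \emph{Determining} the optimal trade-off outside this range, together with
mechanisms that attain it (Theorem~\ref{thm:main}, our main result, and
Corollary~\ref{cor:small}).
\item \emph{Evaluating} the leakage of fixed-weight Pauli noise on arbitrary
entangled states, with a sharp leading constant at low noise
(Theorem~\ref{thm:shell}).
\item \emph{Extending} the optimality theorems of~\cite{NBL} and~\cite{LGY} to many
registers (Theorems~\ref{thm:approx} and~\ref{thm:ea}). The three privacy notions
turn out to have three different rate functions.
\end{enumerate}

\subsection{Related Works}
{\bf One Register versus Many Registers.}
The closest works are~\cite{Guan,NBL,LGY}, whose optimality theorems concern the
fidelity or trace distance of the entire state. We take the reduction to symmetric
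mechanisms by twirling from~\cite{NBL} and apply it to a smaller group. Other
utilities have been studied for particular tasks, including the estimation of
observables from many users~\cite{NBL} and inference from classical data encoded in
quantum states~\cite{Yoshida}. To our knowledge, the many-register trade-off has not
been determined before.

\medskip\noindent
{\bf Classical versus Quantum Mechanisms.}
Optimal classical mechanisms often use only two likelihood levels~\cite{KOV}, and
Hamming distortion under local privacy is studied in~\cite{KSS}. The ball mechanism
below is the Pauli version of the classical hypercube mechanisms
of~\cite{DJW,BDFKR}. For QLDP the optimal rate differs from the classical one at
every nontrivial utility. The gap between pure and approximate privacy is also a
quantum effect, since the two notions are essentially equivalent in the classical
local model~\cite{BNS}.

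\medskip\noindent
{\bf Sector Lengths versus Transition Probabilities.}
We need to bound $\sum_{|P|=t}|\bra\phi P\ket\psi|^2$, a sum over Pauli strings of
weight $t$. For $\phi=\psi$ this is a sector length~\cite{WG}. After normalization
its maximum is the commutation index, which is known for qubits when $n$ is large
relative to $t$~\cite{ACKK}. Privacy involves two different states, and we need $t$
proportional to $n$. Our proof uses three existing ideas: the shadow-enumerator
identity of Rains~\cite{Rains}, Esseen's method for concentration
functions~\cite{Esseen}, and the removal of correlations by conditioning on a few
sites~\cite{RT,BH}. The link between register-wise swaps, depolarizing noise and
closeness to a product state is due to Harrow and Montanaro~\cite{HM}.

\section{Preliminaries}
This section fixes notation. See~\cite{NC} for background.

\subsection{Quantum State}
A record is a density matrix $\rho$ on $\cH=(\mathbb C^d)^{\otimes n}$, where
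$d\ge2$. We put $D=d^n$. The marginals of $\rho$ on a register $i$ and on a set $T$
of registers are $\rho_i$ and $\rho_T$. For a vector $\ket\psi$ we write
$\psi=\ket\psi\bra\psi$. Fidelity and trace distance are
$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ and
$T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. We also use
\[
\tau_1=1-\frac1d,\qquad \tau_2=1-\frac1{d^2},\qquad
\KL(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.
\]

\subsection{Quantum Mechanism}
A mechanism is a completely positive trace-preserving map on the operators on $\cH$.
The Pauli operators on $\mathbb C^d$ are the $d^2$ products $X^uZ^v$, where
$X\ket k=\ket{k+1\bmod d}$ and $Z\ket k=e^{2\pi ik/d}\ket k$. They satisfy
\begin{equation}\label{eq:pauli}
\sum_PPAP^\dagger=d\,\tr(A)\,I .
\end{equation}
A Pauli string $P$ is a tensor product of $n$ Pauli operators. Its weight $|P|$ is
the number of factors other than $I$. There are $L_t=\binom nt(d^2-1)^t$ strings of
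weight $t$. Define
\[
\cS_t(\rho)=\frac1{L_t}\sum_{|P|=t}P\rho P^\dagger .
\]
A \emph{weight mechanism} is a mixture $\E\,\cS_W$, where the \emph{error weight}
$W$ is a random variable in $\{0,\dots,n\}$.

\begin{example}[Weight Mechanisms]\label{ex:mech}\leavevmode
\begin{enumerate}
\item \emph{Complete noise} $\cD(\rho)=\tr(\rho)I/D$ has error weight
$W_0\sim\Bin(n,\tau_2)$.
\item The \emph{shell mechanism} is $\cN_{t,q}=(1-q)\cS_t+q\cD$, where $0<q\le1$.
For $t=0$ it is depolarizing noise.
\item The \emph{ball mechanism} $\cB_{t,\epsilon}$ applies a string $P$ with
probability proportional to $e^\epsilon$ if $|P|\le t$, and to $1$ otherwise.
\end{enumerate}
\end{example}
Each of these can be run with classical randomness and one layer of single-register
gates.

\section{Quantum Threat Model}
We use the threat model of~\cite{Guan}. The adversary knows the mechanism but not
its random choices. It receives all $n$ output registers and may measure them
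jointly. The two inputs that it tries to distinguish may be entangled across the
registers and may differ in all of them. The division into registers therefore plays
no role in the privacy requirement.

\section{Quantum Local Differential Privacy}
We recall the definition and then bound the privacy parameter of weight mechanisms
from below and from above. All proofs are in the appendix.

\begin{definition}[\cite{HRF}]
A mechanism $\cN$ is $(\epsilon,\delta)$-QLDP if
\[
\tr[M\cN(\rho)]\le e^\epsilon\tr[M\cN(\sigma)]+\delta
\]
for all states $\rho,\sigma$ and all $0\le M\le I$. It is $\epsilon$-QLDP if this
holds with $\delta=0$.
\end{definition}

\subsection{Evaluating QLDP}
A lower bound comes from preparing and measuring basis states. Let $Y$ be the number
of nonzero symbols obtained when $\cN(\ket{0^n}\bra{0^n})$ is measured in the
computational basis. Let $Y_0\sim\Bin(n,\tau_1)$.

\begin{lemma}\label{lem:test}
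For every $\epsilon$-QLDP weight mechanism there is $q_0\in(0,1]$ such that
$\Pr[Y=w]\ge q_0\Pr[Y_0=w]$ for all $w$, and
\begin{equation}\label{eq:test}
\E\,x^W\le e^\epsilon q_0\,(1-\tau_2+\tau_2x)^n
\qquad\text{for all }x\in\Big[\frac1{d+1},1\Big].
\end{equation}
\end{lemma}

Optimizing over $x$ leads to the \emph{rate function}, defined on $[0,\tau_2]$ by
\begin{equation}\label{eq:R}
R(\tau)=\max_{\frac1{d+1}\le x\le1}\big[\tau\ln x-\ln(1-\tau_2+\tau_2x)\big]
=\begin{cases}
\ln d-\tau\ln(d+1),&0\le\tau\le\tau_1,\\
\KL(\tau\|\tau_2),&\tau_1\le\tau\le\tau_2 .
\end{cases}
\end{equation}
The maximum is attained at
$x_\tau=\max\{\frac1{d+1},\frac{\tau}{(d^2-1)(1-\tau)}\}$. The linear piece is the
tangent to $\KL(\cdot\|\tau_2)$ at $\tau_1$, and $|R'|\le\ln(d+1)$.

For upper bounds, put $\Gamma_t=D\max_\rho\lambda_{\max}(\cS_t(\rho))$. Every output
of $\cN_{t,q}$ lies between $qI/D$ and $(q+(1-q)\Gamma_t)I/D$. Hence $\cN_{t,q}$ is
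$\epsilon$-QLDP for
\begin{equation}\label{eq:shellpriv}
e^\epsilon=1+\frac{1-q}{q}\,\Gamma_t .
\end{equation}
The next theorem shows that entanglement adds little to the attack behind
Lemma~\ref{lem:test}.

\begin{theorem}[Leakage of Fixed-Weight Noise]\label{thm:shell}\leavevmode
\begin{enumerate}
\item For all $n$, $d$ and $t\le\tau_2n$, we have $\Gamma_t\le(n+1)e^{nR(t/n)}$.
\item Fix $d$ and $\eta>0$. Then $\Gamma_t=(1+o(1))\,d^n(d+1)^{-t}$ as
$n\to\infty$, uniformly for $\eta\le t/n\le\tau_1-\eta$.
\item Fix $d$ and $\eta>0$. Then $\Gamma_t=O(e^{n\KL(t/n\|\tau_2)})$, uniformly for
$t/n\le\tau_2-\eta$.
\end{enumerate}
\end{theorem}

\section{Optimal Mechanisms for Utilities}
We now define the utilities and optimize them over all mechanisms, unital or not.

\subsection{Choices of Utilities}
\begin{definition}
The fidelity utility and the anti-trace distance utility of a mechanism $\cN$ on $n$
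registers are
\[
F_n(\cN)=\min_{\rho}\min_{i}F\big(\cN(\rho)_i,\rho_i\big),\qquad
\hat T_n(\cN)=1-\max_\rho\max_iT\big(\cN(\rho)_i,\rho_i\big).
\]
\end{definition}
For $n=1$ these are the utilities of~\cite{Guan,NBL}. Complete noise has utility
$1/d$ under both.

\begin{lemma}\label{lem:twirl}
A weight mechanism $\cN$ satisfies
\[
F_n(\cN)=\hat T_n(\cN)=u(\cN):=1-\frac d{d+1}\cdot\frac{\E W}{n}.
\]
For every $(\epsilon,\delta)$-QLDP mechanism $\cN$ there is an
$(\epsilon,\delta)$-QLDP weight mechanism $\bar\cN$ with
$u(\bar\cN)\ge\max\{F_n(\cN),\hat T_n(\cN)\}$.
\end{lemma}

\subsection{Optimal Mechanisms}
By Lemma~\ref{lem:twirl}, the following two problems have the same answers for the
two utilities.

\begin{problem}[Utility optimization]
Find the largest utility $U_n(\epsilon)$ of an $\epsilon$-QLDP mechanism.
\end{problem}
\begin{problem}[Privacy optimization]
For $1/d<f<1$, find the least $\epsilon$ with $U_n(\epsilon)\ge f$. We denote it by
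$\epsilon_n(f)$.
\end{problem}

We first determine when depolarizing noise solves them.

\begin{theorem}[Range of Optimality of Depolarizing Noise]\label{thm:dep}
Let $n\ge1$, $d\ge2$ and $\epsilon>0$. The mechanism
\[
\cN_{\rm Dep}(\rho)=\frac{(e^\epsilon-1)\rho+I}{e^\epsilon+d^n-1}
\quad\text{is $\epsilon$-QLDP and has utility}\quad
u_{\rm Dep}=\frac{e^\epsilon+d^{n-1}-1}{e^\epsilon+d^n-1}.
\]
We have $U_n(\epsilon)=u_{\rm Dep}$ if and only if $u_{\rm Dep}\ge1-1/n$. If
$u_{\rm Dep}>1-1/n$, then $\cN_{\rm Dep}$ is the only optimal mechanism for either
utility.
\end{theorem}

For $n=1$ the strict inequality always holds, and we recover \eqref{eq:guan} with
uniqueness. For three qubits, depolarizing noise is already suboptimal whenever
$0<\epsilon<\ln5$. Our main theorem covers the remaining range.

\begin{theorem}[Optimal Trade-off]\label{thm:main}
Let $1/d<f<1$ and $\tau=\frac{d+1}{d}(1-f)$.
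\begin{enumerate}
\item For all $n$ and $d$, if $f>1-1/n$, then
$\epsilon_n(f)=\ln\big(1+d^{n-1}\frac{df-1}{1-f}\big)$. If $f\le1-1/n$, then
\[
nR(\tau)\le\epsilon_n(f)\le nR(\tau)+2\ln\big((n+1)(d+1)\big).
\]
\item For fixed $d$ and $f$, as $n\to\infty$,
\[
\epsilon_n(f)=nR(\tau)+\ln n+O(1).
\]
\item If moreover $f>2/(d+1)$, then
\[
e^{\epsilon_n(f)}=(1+o(1))\,(\tau_2-\tau)\,n\,d^n
\min_{t\in\mathbb Z,\ 0\le t<\tau n}\frac{(d+1)^{-t}}{\tau n-t}.
\]
\end{enumerate}
All the upper bounds are attained by shell mechanisms $\cN_{t,q}$ with
$q=(\tau n-t)/(\tau_2n-t)$. In parts 2 and 3, $t=\tau n-\Theta(1)$ and
$q=\Theta(1/n)$.
\end{theorem}

\begin{remark}
The two pieces of $R$ meet at $f=2/(d+1)$, which is the best fidelity obtainable by
measuring a register and preparing a new state~\cite{BM}. The linear piece is caused
by phase errors. With probability $(d+1)^{-t}$, a random error of weight $t$ is
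diagonal and leaves a basis state unchanged. Classical noise can change exactly $t$
symbols and has no such event.
\end{remark}

We next consider privacy parameters that are small compared with $n$.

\begin{corollary}[High Privacy]\label{cor:small}
Fix $d$. For fixed $\epsilon>0$, we have $U_n(\epsilon)=1/d+\Theta(n^{-1/2})$. If
$\epsilon\to\infty$ and $\epsilon=o(n)$, then
\[
U_n(\epsilon)=\frac1d+\frac{1+o(1)}{d}\sqrt{\frac{2(d-1)}{d+1}\cdot\frac\epsilon n}.
\]
Ball mechanisms attain both estimates.
\end{corollary}
For fixed $\epsilon$, the advantage of $\cN_{\rm Dep}$ over complete noise is only
$\Theta(d^{-n})$.

\subsection{Approximate and Entanglement-Assisted Privacy}
Let $\epsilon_n(f,\delta)$ be the least $\epsilon$ for which some
$(\epsilon,\delta)$-QLDP mechanism has utility at least $f$.

\begin{theorem}[Approximate Privacy]\label{thm:approx}
Let $\delta_n\to\delta\in[0,1)$ with $\ln(1/\delta_n)=o(n)$. Fix $d$ and $f<1$ such
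that $f'=(f-\delta)/(1-\delta)>1/d$. Then
\[
\epsilon_n(f,\delta_n)=n\KL(f'\|1/d)+o(n).
\]
For $\delta=0$, the rate $\KL(f\|1/d)$ is strictly smaller than the pure rate
$R(\tau)$ of Theorem~\ref{thm:main}. The ratio $R(\tau)/\KL(f\|1/d)$ tends to $d+1$
as $f\downarrow1/d$.
\end{theorem}

Thus even $\delta_n=e^{-\sqrt n}$ saves a constant fraction of $\epsilon$. For
classical strings there is no such saving, because two-level noise on a Hamming ball
already attains the rate $\KL(f\|1/d)$ with pure privacy.

Following~\cite{LGY}, a mechanism $\cN$ is $\epsilon$-EA-QDP if
$\tr[M(\mathrm{id}\otimes\cN)(\rho)]\le e^\epsilon\tr[M(\mathrm{id}\otimes\cN)(\sigma)]$
for every reference system, every $0\le M\le I$, and all joint states $\rho,\sigma$
with equal marginals on the reference.

\begin{theorem}[Entanglement-Assisted Privacy]\label{thm:ea}
For all $n$, $d$ and $\epsilon$, the largest value of either utility over
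$\epsilon$-EA-QDP mechanisms is $\max_{0\le t\le n}u(\cB_{t,\epsilon})$. For fixed
$d$ and $f\in(1/d,1)$, the least $\epsilon$ that allows utility $f$ is
$n\KL(\tau\|\tau_2)+O(\ln n)$, where $\tau=\frac{d+1}d(1-f)$.
\end{theorem}

By \eqref{eq:R}, protection against an entangled reference adds $O(\ln n)$ to
$\epsilon$ when $f\le2/(d+1)$, and $\Theta(n)$ when $f>2/(d+1)$.

\section{Numerical Evaluation}
Table~\ref{tab:rates} evaluates the rate formulas for qubits and compares them with
two baselines. Depolarizing the whole record has rate $\ln d$, by the formula for
$u_{\rm Dep}$. Depolarizing each register independently with fidelity $f$ requires
$\epsilon\ge n\ln\frac{(d-1)f}{1-f}$, as one sees from the inputs $\ket{0^n}$ and
$\ket{1^n}$ and the outcome $0^n$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
Utility $f$ & $0.55$ & $0.6$ & $2/3$ & $0.8$ & $0.9$\\\hline
Depolarizing the whole record & 0.693 & 0.693 & 0.693 & 0.693 & 0.693\\
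Depolarizing each qubit (lower bound) & 0.201 & 0.405 & 0.693 & 1.386 & 2.197\\
Optimal $\epsilon$-QLDP & 0.014 & 0.054 & 0.144 & 0.364 & 0.528\\\hline
Optimal $(\epsilon,e^{-\sqrt n})$-QLDP & 0.005 & 0.020 & 0.057 & 0.193 & 0.368\\
Optimal $\epsilon$-EA-QDP & 0.014 & 0.054 & 0.144 & 0.446 & 0.799
\end{tabular}
\caption{The limit of $\epsilon/n$ needed for utility $f$ on $n$ qubits, to three
decimals.}
\label{tab:rates}
\end{table}

\section{Conclusion}
We extended the optimality theorem for QLDP from one register to any number of
registers. Depolarizing noise is optimal exactly for utilities of at least $1-1/n$.
At any fixed utility, fixed-weight Pauli noise attains the least privacy parameter
up to $O(1)$, and up to $o(1)$ above the utility $2/(d+1)$. Two constants remain
undetermined: the bounded term in Theorem~\ref{thm:main} for $f\le2/(d+1)$, and the
coefficient of $n^{-1/2}$ in Corollary~\ref{cor:small} for fixed $\epsilon$.

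\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
For $y\in\mathbb Z_d^n$, let $g(y)$ be the probability that the shift part of the
random string is $X^y$. Then
\[
g(y)=\bra y\cN(\ket{0^n}\bra{0^n})\ket y=\bra{0^n}\cN(\ket{-y}\bra{-y})\ket{0^n}.
\]
By the second expression, privacy gives $\max g\le e^\epsilon\min g$. Put
$q_0=D\min g\in(0,1]$. Summing over the strings $y$ with $w$ nonzero symbols,
\begin{equation}\label{eq:sandwich}
q_0\Pr[Y_0=w]\le\Pr[Y=w]\le e^\epsilon q_0\Pr[Y_0=w].
\end{equation}
Of the $d^2-1$ nonidentity Pauli operators, $d^2-d$ have a nonzero shift. So,
conditionally on $W$,
\begin{equation}\label{eq:thin}
Y\sim\Bin\Big(W,\frac d{d+1}\Big).
\end{equation}
Write $x=(1+dz)/(d+1)$ with $z\in[0,1]$, and use the convention $0^0=1$. Then
$\E z^Y=\E x^W$, and $\E z^{Y_0}=((1+(d-1)z)/d)^n=(1-\tau_2+\tau_2x)^n$. The upper
bound in \eqref{eq:sandwich} now gives \eqref{eq:test}.
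\end{proof}

\subsection{Proof of Theorem~\ref{thm:shell}, Part 1}
\begin{proof}
We first set up identities that all three parts use. For vectors
$\ket\psi,\ket\phi$, not necessarily normalized, put
\[
A_s=A_s(\psi,\phi)=\sum_{|P|=s}|\bra\phi P\ket\psi|^2 .
\]
Then $\Gamma_t=(D/L_t)\max A_t$, with the maximum over unit vectors.

On $\cH\otimes\cH$, let $V_i$ swap the two copies of register $i$. Put
$V_T=\prod_{i\in T}V_i$ and $J=\sum_i(I-V_i)/2$. Let $\omega_j$ be the squared norm
of the component of $\ket\psi\ket\phi$ in the eigenspace $J=j$. We write
$\langle\cdot\rangle$ for the expectation in $\ket\psi\ket\phi$. In particular
$\langle V_T\rangle=\tr(\psi_T\phi_T)$.

By \eqref{eq:pauli}, any two operators $A,A'$ on one register satisfy
\[
\tr(A'A)+x\sum_{P\ne I}\tr(A'PAP^\dagger)=\tr\big[(A\otimes A')((1-x)V+xdI)\big],
\]
where $V$ is the swap. On the eigenspaces $V=1$ and $V=-1$, the operator
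$(1-x)V+xdI$ takes the values
\[
a(x)=1+(d-1)x\qquad\text{and}\qquad b(x)=(d+1)x-1 .
\]
Taking tensor products and using linearity, we obtain the following form of the
identity of~\cite{Rains}:
\begin{equation}\label{eq:gen}
\sum_sA_sx^s=\sum_j\omega_j\,a(x)^{n-j}b(x)^j\qquad(x\in\mathbb C).
\end{equation}
For $x=re^{i\theta}$, direct expansion gives
\begin{equation}\label{eq:mod}
\begin{gathered}
|a(x)|^2=a(r)^2-2(d-1)r(1-\cos\theta),\qquad
|b(x)|^2=b(r)^2+2(d+1)r(1-\cos\theta),\\
|a(x)|^2-|b(x)|^2=4dr(\cos\theta-r).
\end{gathered}
\end{equation}

Now let the vectors be normalized. For $0<r\le1$ we have $|b(r)|\le a(r)$, so
\eqref{eq:gen} gives $A_t\le a(r)^nr^{-t}$. The claim is trivial for $t=0$. For
$0<t\le\tau_1n$, set
\begin{equation}\label{eq:saddle}
r=\frac{t}{(d-1)(n-t)}\le1,\qquad B=\binom nt(d-1)^t=\frac{L_t}{(d+1)^t}.
\end{equation}
Then $Br^t/a(r)^n=\Pr[\Bin(n,t/n)=t]\ge1/(n+1)$. Hence
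$\Gamma_t\le(n+1)D(d+1)^{-t}=(n+1)e^{nR(t/n)}$. For $\tau_1n<t\le\tau_2n$, take
$r=1$. Then $\Gamma_t\le D^2/L_t=1/\Pr[W_0=t]\le(n+1)e^{n\KL(t/n\|\tau_2)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shell}, Part 2}
\begin{proof}
All constants depend only on $d$ and $\eta$, and $n$ is large. Take $r$ and $B$ from
\eqref{eq:saddle}. Then $r$ stays in a compact subset of $(0,1)$. Put
\[
\beta(\psi,\phi)=\sqrt{A_t(\psi,\phi)/B}.
\]
This is a seminorm in each of the two vectors. Let $\lambda$ be its maximum over unit
vectors, so that $\Gamma_t=\lambda^2d^n(d+1)^{-t}$. Taking both vectors equal to
$\ket{0^n}$ shows that $\lambda\ge1$. We must prove that $\lambda\le1+o(1)$.

Let $v=\frac tn(1-\frac tn)$. By \eqref{eq:mod},
$|a(re^{i\theta})|^2=a(r)^2(1-2v(1-\cos\theta))$. Laplace's method and Stirling's
formula give, in turn,
\begin{equation}\label{eq:laplace}
\frac1{2\pi}\int_{-\pi}^{\pi}|a(re^{i\theta})|^n\,r^{-t}\,d\theta
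=(1+o(1))\frac{a(r)^nr^{-t}}{\sqrt{2\pi nv}}=(1+o(1))B .
\end{equation}
By the last identity in \eqref{eq:mod}, there are constants $\theta_0\in(0,\pi)$ and
$\gamma\in(0,1)$ such that
\begin{equation}\label{eq:arc}
|b(re^{i\theta})|\le\gamma\,|a(re^{i\theta})|\qquad\text{for }|\theta|\le\theta_0 .
\end{equation}

\emph{Step 1: a bound up to a constant.}
Let $\Theta$ have the triangular density $\theta_0^{-1}(1-|\theta|/\theta_0)$ on
$[-\theta_0,\theta_0]$. Its characteristic function is nonnegative and equals $1$ at
$0$. Put $x=re^{i\Theta}$. Since every $A_s$ is nonnegative,
\[
A_t\le\E\sum_sA_sx^{s-t}
\le\Big(\sum_j\omega_j\gamma^j\Big)\,\E\big[|a(x)|^nr^{-t}\big],
\]
by \eqref{eq:gen} and \eqref{eq:arc}. The density of $\Theta$ is at most
$1/\theta_0$. So \eqref{eq:laplace} gives a constant $K$ such that, for all vectors,
\begin{equation}\label{eq:crude}
\beta(\psi,\phi)^2\le K\langle\gamma^J\rangle\le K\|\psi\|^2\|\phi\|^2 .
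\end{equation}
Here and below, $\|\psi\|$ is the norm of the vector $\ket\psi$.

\emph{Step 2: the sharp bound near a product state.}
By Cauchy's formula, the coefficient of $x^t$ in $a^{n-j}b^j$ has modulus at most
$\frac1{2\pi}\int|a|^{n-j}|b|^jr^{-t}d\theta$, where $a$ and $b$ are evaluated at
$re^{i\theta}$. The arc $|\theta|\le\theta_0$ contributes at most $(1+o(1))B$, by
\eqref{eq:laplace} and \eqref{eq:arc}. Off this arc, $|a|\le e^{-c}a(r)$ for a
constant $c>0$, and $|b|\le(d+2)a(r)$. The rest of the circle therefore contributes
at most $O(\sqrt n)\,B\,e^{-c(n-j)}(d+2)^j$. For a small enough constant
$\kappa\in(0,1)$, this is $o(B)$ uniformly in $j\le\kappa n$.

For a pure product state $\alpha=\alpha_1\otimes\dots\otimes\alpha_n$, put
$Q_\alpha=\sum_i(I-\alpha_i)$, where the $i$th term acts on register $i$. Suppose
that both vectors lie in the spectral subspace $Q_\alpha\le\kappa n/2$. Then
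$\ket\psi\ket\phi$ is a linear combination of product vectors that equal
$\ket{\alpha_i}\ket{\alpha_i}$ for all but at most $\kappa n$ indices $i$. Hence
$\omega_j=0$ for $j>\kappa n$, and \eqref{eq:gen} gives
\begin{equation}\label{eq:local}
\beta(\psi,\phi)\le(1+o(1))\|\psi\|\,\|\phi\| .
\end{equation}

\emph{Step 3: a maximizer has constant weight near a product state.}
From now on, $\ket\psi$ and $\ket\phi$ are unit vectors with
$\beta(\psi,\phi)=\lambda$. We claim that there are a constant $c_1>0$ and a pure
product state $\alpha$ such that
\begin{equation}\label{eq:cluster}
\tr\big(\psi\,\mathbf 1[Q_\alpha\le\kappa n/4]\big)\ge c_1 .
\end{equation}
Put $c_0=1/(2K)$ and choose a constant $j_0$ with $\gamma^{j_0}\le c_0$. Since
$\lambda\ge1$, \eqref{eq:crude} gives $\sum_{j\le j_0}\omega_j\ge c_0$. Fix an even
integer $p$ with $(1-\kappa/16)^p\le c_0/4$. Let $k$ be a large constant integer, to
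be chosen shortly.

Fix an informationally complete measurement on $\mathbb C^d$ with $d^2$ outcomes.
Applying it to every register of $\psi$ gives random outcomes $O_1,\dots,O_n$. For a
uniformly random ordering $i_1,\dots,i_n$ of the registers, let $h_l$ be the average
of the conditional Shannon entropy $H(O_{i_{l+1}}\mid O_{i_1},\dots,O_{i_l})$. The
sequence $h_l$ is nonincreasing and lies in $[0,2\ln d]$. So some
$l\in\{0,p,\dots,(k-1)p\}$ satisfies $h_l-h_{l+p}\le2\ln(d)/k$. For
$S=\{i_1,\dots,i_l\}$ and $T=\{i_{l+1},\dots,i_{l+p}\}$, the chain rule gives
\[
\E\Big[\sum_{i\in T}H(O_i\mid O_S)-H(O_T\mid O_S)\Big]
=\sum_{m=0}^{p-1}(h_l-h_{l+m})\le\frac{2p\ln d}{k}.
\]
Fix a set $S$ for which this bound holds on average over a uniform $p$-subset $T$ of
$S^c$.

Let $\pi_y=\Pr[O_S=y]$. Let $\rho^y$ be the state on $S^c$ after only the registers
in $S$ are measured, with outcome $y$. Thus $\psi_{S^c}=\sum_y\pi_y\rho^y$. The
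bracket above is the $\pi$-average of the relative entropy between the outcome
distributions of $\rho^y_T$ and $\bigotimes_{i\in T}\rho^y_i$. The product
measurement on $p$ registers is an injective linear map, so its inverse on its range
is bounded in terms of $d$ and $p$. By the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:pin}
\E_T\E_y\Big\|\rho^y_T-\bigotimes_{i\in T}\rho_i^y\Big\|_1
\le\frac{C(d,p)}{\sqrt k}\le\frac{c_0}4 ,
\end{equation}
where $k$ is chosen to make the last inequality true.

Since $p$ is even,
\[
\Big\langle\Big(\frac1n\sum_iV_i\Big)^p\Big\rangle
=\sum_j\omega_j\Big(1-\frac{2j}n\Big)^p\ge c_0-o(1).
\]
With probability $1-O(1/n)$, a list of $p$ independent uniform indices has no
repetition and avoids $S$. Expanding the power therefore gives
$\E_T\tr(\psi_T\phi_T)\ge c_0-o(1)$. Let $\Lambda_y$ be the average of
$\lambda_{\max}(\rho_i^y)$ over $i\notin S$. By \eqref{eq:pin} and Maclaurin's
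inequality,
\[
c_0-o(1)\le\frac{c_0}4+\E_y\E_T\prod_{i\in T}\lambda_{\max}(\rho^y_i)
\le\frac{c_0}4+\E_y\Lambda_y^p .
\]
Hence $\E_y\Lambda_y^p\ge c_0/2$. By the choice of $p$, the outcomes $y$ with
$\Lambda_y\ge1-\kappa/16$ have total probability at least $c_0/4$. There are at most
$d^{2kp}$ outcomes, so one such $y$ has $\pi_y\ge c_0d^{-2kp}/4$.

For this $y$, let $\ket{\alpha_i}$ be a top eigenvector of $\rho_i^y$ when
$i\notin S$, and any unit vector when $i\in S$. The observable
$Q'=\sum_{i\notin S}(I-\alpha_i)$ has mean at most $\kappa n/16$ in $\rho^y$. By
Markov's inequality, it is at most $\kappa n/8$ with probability at least $1/2$. We
have $\psi_{S^c}\ge\pi_y\rho^y$, and the commuting observables $Q_\alpha$ and $Q'$
differ by at most $kp\le\kappa n/8$. This proves \eqref{eq:cluster} with
$c_1=c_0d^{-2kp}/8$.

\emph{Step 4: separating the part near the product state.}
Let $w=n^{2/3}$. The interval $[\kappa n/4,\kappa n/2]$ contains $\Omega(n^{1/3})$
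disjoint windows $(h,h+w]$. Choose one in which the distribution of $Q_\alpha$ has
mass $O(n^{-1/3})$ under both $\psi$ and $\phi$. Decompose
$\ket\psi=\ket{\psi^-}+\ket{\psi^0}+\ket{\psi^+}$ according to whether $Q_\alpha$ is
below, inside or above the window, and do the same for $\ket\phi$. By
\eqref{eq:crude}, $\beta$ is $o(1)$ on every pair that contains $\psi^0$ or $\phi^0$.

We next show that $\beta(\psi^-,\phi^+)=o(1)$. Let $T$ now contain each register
independently with probability $s=(1-\gamma)/2$. Then
$\gamma^J=\prod_i((1-s)I+sV_i)=\E_TV_T$. So \eqref{eq:crude} gives
\[
\beta(\psi^-,\phi^+)^2\le K\,\E_T\tr(\psi^-_T\phi^+_T).
\]
Let $\Pi_T$ be the projector onto $\sum_{i\in T}(I-\alpha_i)\le s(h+w/2)$. For
positive operators $\rho,\sigma\le I$ and a projector $\Pi$, we have
$\|\rho^{1/2}\sigma^{1/2}\|_2\le\|\rho^{1/2}(I-\Pi)\|_2+\|\Pi\sigma^{1/2}\|_2$. Hence
\[
\tr(\psi^-_T\phi^+_T)\le2\tr\big(\psi^-_T(I-\Pi_T)\big)+2\tr\big(\phi^+_T\Pi_T\big).
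\]
Measure all the commuting projectors $I-\alpha_i$. If $m$ of them take the value $1$,
the number of these in $T$ is $\Bin(m,s)$. We have $m\le h$ on $\psi^-$ and $m>h+w$
on $\phi^+$. By Chebyshev's inequality, both terms on the right have expectation
$O(n/w^2)=o(1)$. The same argument gives $\beta(\psi^+,\phi^-)=o(1)$.

Apply the triangle inequality, using \eqref{eq:local} for $(\psi^-,\phi^-)$ and the
definition of $\lambda$ for $(\psi^+,\phi^+)$. Together with the Cauchy--Schwarz
inequality, this gives
\[
\lambda\le\|\psi^-\|\|\phi^-\|+\lambda\|\psi^+\|\|\phi^+\|+o(1)
\le\sqrt{\lambda^2-(\lambda^2-1)\|\psi^-\|^2}+o(1).
\]
Here $\lambda^2\le K$ by \eqref{eq:crude}, and $\|\psi^-\|^2\ge c_1$ by
\eqref{eq:cluster}. Squaring yields $(\lambda^2-1)c_1\le o(1)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shell}, Part 3}
\begin{proof}
By Stirling's formula, $L_t/D^2=\Omega(n^{-1/2})\,e^{-n\KL(t/n\|\tau_2)}$. It
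therefore suffices to show that $A_t/D=O(n^{-1/2})$ for unit vectors. Define the
trigonometric polynomials
\[
\Psi_j(\zeta)=D^{-1}e^{-it\zeta}\,a(e^{i\zeta})^{n-j}\,b(e^{i\zeta})^j .
\]
Let $\theta$ be real and $0\le y\le\ln(3/2)$, and put $r=e^{-y}$. Then $b(r)\ge1$.
So \eqref{eq:mod} gives $|a(re^{i\theta})|\le a(r)$ and
$|b(re^{i\theta})|^2\le b(r)^2(1+(d+1)\theta^2)$. Also
$\ln(a(r)/d)=-\frac{d-1}dy+O(y^2)$ and $\ln(b(r)/d)=-\frac{d+1}dy+O(y^2)$. Hence
there is $C=C(d)>0$ such that
\begin{equation}\label{eq:strip}
|\Psi_j(\theta+iy)|\le
\exp\Big(-y\Big(\tau_1n+\frac{2j}d-t\Big)+Cn(y^2+\theta^2)\Big).
\end{equation}

Fix $y=\min\{\ln(3/2),\eta/(28C)\}$. Let $\Theta$ have the triangular density on
$[-y,y]$. Let $G$ be an independent centered Gaussian of variance $1/(8Cn)$. The
characteristic function of $\Theta+G$ is nonnegative and equals $1$ at $0$. By
\eqref{eq:gen},
\[
\frac{A_t}D\le\E\sum_s\frac{A_s}De^{i(s-t)(\Theta+G)}
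=\sum_j\omega_j\,\E\Psi_j(\Theta+G)\le\max_j\big|\E\Psi_j(\Theta+G)\big| .
\]

Suppose first that $j\le(\tau_1-\eta)n/2$. For real $\theta$, \eqref{eq:mod} with
$r=1$ gives
\[
|\Psi_j(\theta)|\le\exp\Big(-\frac{(d-1)n-2dj}{d^2}(1-\cos\theta)\Big)
\le e^{-\eta n(1-\cos\theta)/d}.
\]
The integral of the right side over a period is $O(n^{-1/2})$. Given $G$, the
variable $\Theta+G$ has density at most $1/y$ on an interval shorter than a period.
So $|\E\Psi_j(\Theta+G)|=O(n^{-1/2})$.

Suppose now that $j>(\tau_1-\eta)n/2$. Since $\tau_1(1+1/d)=\tau_2$, we have
$\tau_1n+2j/d-t\ge\eta n/2$. Shift the contour of the Gaussian integral by $iy$. This
is allowed because $\Psi_j$ is entire and bounded on horizontal strips, and it
multiplies the modulus of the Gaussian density by $e^{4Cny^2}$. Using
\eqref{eq:strip} and $(\Theta+G)^2\le2y^2+2G^2$,
\[
|\E\Psi_j(\Theta+G)|\le e^{4Cny^2}\,\E|\Psi_j(\Theta+G+iy)|
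\le e^{7Cny^2-\eta ny/2}\,\E e^{2CnG^2}\le\sqrt2\,e^{-\eta ny/4}.
\]
This is also $O(n^{-1/2})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:twirl}}
\begin{proof}
Let $\cN$ be a weight mechanism and put $s=\E W/n$. Each register receives a uniform
nonidentity Pauli operator with probability $s$. By \eqref{eq:pauli},
\[
\cN(\rho)_i=(1-s)\rho_i+\frac{s}{d^2-1}(dI-\rho_i).
\]
When $\rho_i$ is pure, both $F$ and $1-T$ equal $1-sd/(d+1)$. Pure states are the
worst case, because $\sqrt F$ is jointly concave and $T$ is jointly convex. This
proves the first claim.

For a general mechanism $\cN$, let $\bar\cN$ be the average of
$\rho\mapsto U^\dagger\cN(U\rho U^\dagger)U$, where $U$ is a tensor product of
independent Haar unitaries followed by a uniform permutation of the registers. Each
of these maps is $(\epsilon,\delta)$-QLDP. So is $\bar\cN$, since the privacy
inequalities are preserved by averaging.

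Let $\Phi$ be the maximally entangled state on $\mathbb C^d\otimes\mathbb C^d$. The
commutant of $\{\bar U\otimes U:U\in\mathrm U(d)\}$ is spanned by $\Phi$ and
$I-\Phi=\sum_{P\ne I}(I\otimes P)\Phi(I\otimes P)^\dagger$. The Choi matrix of
$\bar\cN$ is therefore a nonnegative, permutation-invariant combination of tensor
products of these two projectors. This means that $\bar\cN$ is a weight mechanism.

Finally, consider the mean of $\tr(\alpha_i\,\cN(\alpha)_i)$ over a uniform register
$i$ and a Haar-random pure product state $\alpha$. It bounds both utilities of $\cN$
from above, since
$1-T(\sigma,\alpha_i)\le\tr(\alpha_i\sigma)=F(\sigma,\alpha_i)$. It is unchanged when
$\cN$ is replaced by $\bar\cN$, so it equals $u(\bar\cN)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dep}}
\begin{proof}
The privacy and utility of $\cN_{\rm Dep}$ follow from \eqref{eq:shellpriv} with
$\Gamma_0=D$ and from Lemma~\ref{lem:twirl}. Put
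\[
m=n(1-u_{\rm Dep})=\frac{n(d-1)d^{n-1}}{e^\epsilon+D-1}.
\]
The condition $u_{\rm Dep}\ge1-1/n$ says that $m\le1$.

\emph{Optimality for $m\le1$.}
Let $\cN$ be $\epsilon$-QLDP. Choose any orthonormal basis in each register, and put
$g(y|x)=\bra y\cN(\ket x\bra x)\ket y$ in the product basis. Both utilities are at
most
\[
1-\frac1{nD}\sum_{x,y}g(y|x)\dist(x,y),
\]
where $\dist$ is the Hamming distance. For $x\ne y$ we have $\dist(x,y)-m\ge0$ and
$g(y|x)\ge e^{-\epsilon}g(y|y)$. Hence, for each $y$,
\begin{equation}\label{eq:column}
\sum_xg(y|x)\big(\dist(x,y)-m\big)
\ge g(y|y)\Big[-m+e^{-\epsilon}\big(n(d-1)d^{n-1}-(D-1)m\big)\Big]=0 .
\end{equation}
Summing over $y$ bounds both utilities by $1-m/n=u_{\rm Dep}$.

\emph{Uniqueness for $m<1$.}
If $\cN$ is optimal for either utility, then \eqref{eq:column} is an equality for
every $y$. So $g(y|x)=c_y:=e^{-\epsilon}g(y|y)$ for all $x\ne y$. The numbers
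$g(y|x)$ are the diagonal entries of $M_y=\cN^\dagger(\ket y\bra y)$. Privacy gives
the middle inequality in
\[
e^\epsilon c_y\le\lambda_{\max}(M_y)\le e^\epsilon\lambda_{\min}(M_y)\le e^\epsilon c_y .
\]
Thus every basis vector attains an extreme eigenvalue of $M_y$, and so is an
eigenvector. It follows that $M_y=c_y(I+(e^\epsilon-1)\ket y\bra y)$. The identity
$\sum_yM_y=I$ forces $c_y=1/(e^\epsilon+D-1)$ for all $y$. The bases were arbitrary,
and pure product states span all operators. Therefore $\cN=\cN_{\rm Dep}$.

\emph{Suboptimality for $m>1$.}
Consider
\[
\cN'(\rho)=\frac{I+(e^\epsilon-1)\,\frac1n\sum_i\tr_i(\rho)\otimes I_i}{D+d(e^\epsilon-1)} .
\]
This weight mechanism applies complete noise either to all registers or to one random
register. It is $\epsilon$-QLDP because $0\le\tr_i(\rho)\otimes I_i\le I$. By
Lemma~\ref{lem:twirl},
\[
n\big(1-u(\cN')\big)=
\frac{m\,(e^\epsilon+D-1)+(d-1)(e^\epsilon-1)}{(e^\epsilon+D-1)+(d-1)(e^\epsilon-1)}<m .
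\]
Hence $u(\cN')>u_{\rm Dep}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For $f>1-1/n$, the formula in part 1 is the solution $\epsilon$ of $u_{\rm Dep}=f$.
By Theorem~\ref{thm:dep}, $U_n$ equals the strictly increasing function
$u_{\rm Dep}$ near this solution, which proves the formula. For the other claims,
Lemma~\ref{lem:twirl} lets us restrict to weight mechanisms. Such a mechanism has
utility at least $f$ exactly when $\E W\le\tau n$. Note that $0<\tau<\tau_2$, and
that $f>2/(d+1)$ is equivalent to $\tau<\tau_1$.

\emph{Upper bounds.}
For an integer $0\le t<\tau n$, let $q=(\tau n-t)/(\tau_2n-t)$. Then $\cN_{t,q}$ has
$\E W=\tau n$, and \eqref{eq:shellpriv} gives
\begin{equation}\label{eq:upper}
e^{\epsilon_n(f)}\le1+\frac{(\tau_2-\tau)n}{\tau n-t}\,\Gamma_t .
\end{equation}
If $f\le1-1/n$, then $\tau n>1$, and we may take $t=\lfloor\tau n\rfloor-1$. Then
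$1\le\tau n-t<2$, so $nR(t/n)\le nR(\tau)+2\ln(d+1)$. By
Theorem~\ref{thm:shell}(1), the right side of \eqref{eq:upper} is at most
\[
1+n(n+1)(d+1)^2e^{nR(\tau)}\le(n+1)^2(d+1)^2e^{nR(\tau)} .
\]
This is the upper bound in part 1.

For fixed $\tau\ge\tau_1$, use the same $t$. Then
$n\KL(t/n\|\tau_2)=nR(\tau)+O(1)$, and Theorem~\ref{thm:shell}(3) gives the upper
bound in part 2.

For any fixed $\tau$, put $x=x_\tau<1$ and
\[
\mu_n=\min_{t\in\mathbb Z,\ 0\le t<\tau n}\frac{x^{t-\tau n}}{\tau n-t}.
\]
The function $z\mapsto x^{-z}/z$ is positive and tends to infinity at $0$ and at
infinity. Hence $\mu_n=\Theta(1)$, and the minimizer has $\tau n-t=\Theta(1)$. If
$\tau<\tau_1$, then $x=1/(d+1)$, and Theorem~\ref{thm:shell}(2) applies to this
minimizer. So \eqref{eq:upper} gives
\[
e^{\epsilon_n(f)}\le(1+o(1))(\tau_2-\tau)\,n\,\mu_n\,e^{nR(\tau)} .
\]
This is the upper bound in part 3, and it implies the one in part 2.

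\emph{Lower bounds.}
Consider an $\epsilon$-QLDP weight mechanism with $\E W\le\tau n$. By
\eqref{eq:test} at $x=x_\tau$,
\begin{equation}\label{eq:lower}
e^\epsilon\ge e^{nR(\tau)}\,\frac{\E\,x^{W-\tau n}}{q_0}.
\end{equation}
Jensen's inequality gives $\E x^{W-\tau n}\ge1$, and $q_0\le1$. Hence
$\epsilon\ge nR(\tau)$ for every $n$, $d$ and $f$. This completes part 1.

For parts 2 and 3, fix $d$ and $f$. It remains to prove that
\begin{equation}\label{eq:goal}
e^\epsilon\ge(1-o(1))(\tau_2-\tau)\,n\,\mu_n\,e^{nR(\tau)},
\end{equation}
uniformly over the mechanism. Let $\xi=n^{-1/4}$ and $q_1=\Pr[W>(\tau_2-\xi)n]$. For
large $n$ we have $\tau_2-\xi>\tau$, so $q_1<1$. If $W\le(\tau_2-\xi)n$, then
\eqref{eq:thin} gives $\E[Y\mid W]\le(\tau_1-\xi/2)n$. By Lemma~\ref{lem:test} and
Hoeffding's inequality,
\[
q_0\big(1-e^{-\sqrt n/8}\big)\le\Pr\big[Y>(\tau_1-\xi/4)n\big]\le q_1+e^{-\sqrt n/8}.
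\]
Thus $q_0\le q_1+2e^{-\sqrt n/8}$. If $q_1<n^{-2}$, then \eqref{eq:lower} gives
$e^\epsilon\ge\frac12n^2e^{nR(\tau)}$ for large $n$, which implies \eqref{eq:goal}.
We may therefore assume that $q_1\ge n^{-2}$, so that $q_0\le(1+o(1))q_1$.

The constraint $\E W\le\tau n$ gives
\[
0\le\E\big[W\mid W\le(\tau_2-\xi)n\big]\le\tau n-z,
\qquad\text{where}\quad z=\frac{q_1}{1-q_1}(\tau_2-\xi-\tau)n .
\]
Let $\ell$ be the piecewise linear function that equals $x^{s-\tau n}$ at the
integers $s$. It is convex and decreasing. So
$\E x^{W-\tau n}\ge(1-q_1)\,\ell(\tau n-z)$, and
\[
\frac{\E\,x^{W-\tau n}}{q_0}\ge(1-o(1))(\tau_2-\tau)\,n\,\frac{\ell(\tau n-z)}{z}.
\]
As a function of $z\in(0,\tau n]$, the last ratio is monotone on each linear piece
of $\ell$, and it tends to infinity as $z\to0$. Its minimum is therefore attained
where $\tau n-z$ is an integer, and it equals $\mu_n$. With \eqref{eq:lower}, this
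proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:small}}
\begin{proof}
Put $v=\tau_2(1-\tau_2)=(d^2-1)/d^4$. For a weight mechanism with $\E W=\tau n$ and
$\tau<\tau_2$, we have $u-1/d=\frac d{d+1}(\tau_2-\tau)$, and $\epsilon\ge nR(\tau)$
by \eqref{eq:lower}. The function $R$ vanishes only at $\tau_2$, where
$R(\tau)\sim(\tau_2-\tau)^2/(2v)$. So for $\epsilon=o(n)$,
\[
U_n(\epsilon)-\frac1d\le(1+o(1))\,\frac d{d+1}\sqrt{\frac{2v\epsilon}{n}} .
\]
This gives both upper bounds.

The ball mechanism is $\epsilon$-QLDP, since its outputs lie between $cI$ and
$e^\epsilon cI$ for a number $c$ that does not depend on the input. Its error weight
satisfies
\[
\tau_2n-\E W=
\frac{(e^\epsilon-1)\,\E\big[(\tau_2n-W_0)\mathbf 1[W_0\le t]\big]}
{1+(e^\epsilon-1)\Pr[W_0\le t]} .
\]
For fixed $\epsilon$ and $t=\tau_2n$, this is $\Omega(\sqrt n)$ by the central limit
theorem. For $\epsilon\to\infty$ with $\epsilon=o(n)$, fix $\eta\in(0,1)$ and take
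$t=\tau_2n-\sqrt{2(1-\eta)v\epsilon n}$. The moderate deviation
theorem~\cite[Theorem~3.7.1]{DZ} states that
$\ln\Pr[W_0\le\tau_2n-s\sqrt{vn}]\sim-s^2/2$ when $s\to\infty$ and $s=o(\sqrt n)$.
Hence $(e^\epsilon-1)\Pr[W_0\le t]\to\infty$, and
$\tau_2n-\E W\ge(1-o(1))(\tau_2n-t)$. Letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
\begin{proof}
\emph{Lower bound.}
Fix $1/d<g<f'$ and $\xi>0$. Consider an $(\epsilon,\delta_n)$-QLDP weight mechanism
with $\epsilon\le n(\KL(g\|1/d)-\xi)$. It fixes $I/D$. Comparing the inputs
$\ket{0^n}$ and $I/D$, and using the Chernoff bound,
\[
\Pr[Y\le(1-g)n]\le e^\epsilon\Pr[Y_0\le(1-g)n]+\delta_n\le e^{-\xi n}+\delta_n .
\]
By \eqref{eq:thin}, the utility equals $1-\E Y/n$. It is therefore at most
$\delta+(1-\delta)g+o(1)$, which is less than $f$ for large $n$. Letting
$g\uparrow f'$ and $\xi\downarrow0$ gives the lower bound.

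\emph{Upper bound.}
Fix $f'<g<1$ and $\xi>0$. Let $\Delta$ be the depolarizing channel on one register
with fidelity $g$ on pure states. King's multiplicativity theorem~\cite{King} states
that, for every $p\ge1$ and every state $\rho$,
\[
\tr\big[\Delta^{\otimes n}(\rho)^p\big]\le\nu_p^{\,n},\qquad
\nu_p=g^p+(d-1)\Big(\frac{1-g}{d-1}\Big)^p .
\]
As $p\downarrow1$, we have $\ln\nu_p=-(p-1)H+O((p-1)^2)$, where
$H=\ln d-\KL(g\|1/d)$. Put $s=e^{-n(H-\xi)}$. For a fixed $p$ close enough to $1$,
there is $c>0$ such that
\[
\tr\big(\Delta^{\otimes n}(\rho)-sI\big)_+\le s^{1-p}\nu_p^{\,n}\le e^{-cn}
\qquad\text{for all }\rho .
\]
For large $n$, the number $\delta'=\delta_n-e^{-cn}$ lies in $[0,1-1/n]$. Define
\[
\cN=\delta'\,\mathrm{id}+\frac1n\cD+\Big(1-\delta'-\frac1n\Big)\Delta^{\otimes n}.
\]
Its utility tends to $\delta+(1-\delta)g>f$. For $0\le M\le I$,
\[
\tr[M\cN(\rho)]\le\delta_n+\Big(s+\frac1{nD}\Big)\tr M
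\le\delta_n+(1+nDs)\tr[M\cN(\sigma)] .
\]
Thus $\epsilon_n(f,\delta_n)\le\ln(1+nDs)=n(\KL(g\|1/d)+\xi)+O(\ln n)$. Now let
$g\downarrow f'$ and $\xi\downarrow0$.

\emph{Comparison with the pure rate.}
Put $z=\frac{1-f}{(d-1)f}\in(0,1)$ and $x=\frac{1+dz}{d+1}$. Then
$\KL(f\|1/d)=(1-f)\ln z-\ln(1-\tau_2+\tau_2x)$. Strict concavity of the logarithm
gives $\tau\ln x>\tau\frac d{d+1}\ln z=(1-f)\ln z$. By \eqref{eq:R}, it follows that
$R(\tau)>\KL(f\|1/d)$. Finally, as $f\downarrow1/d$,
\[
R(\tau)\sim\frac{(d+1)d^2}{2(d-1)}\Big(f-\frac1d\Big)^2,\qquad
\KL(f\|1/d)\sim\frac{d^2}{2(d-1)}\Big(f-\frac1d\Big)^2 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ea}}
\begin{proof}
The averaging in Lemma~\ref{lem:twirl} does not act on the reference system, so it
preserves $\epsilon$-EA-QDP. We may therefore consider a weight mechanism $\cN$ that
applies the string $P$ with probability $\pi(P)$.

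We claim that $\cN$ is $\epsilon$-EA-QDP if and only if
$\max\pi\le e^\epsilon\min\pi$. The states
$(I\otimes P)^\dagger\Phi^{\otimes n}(I\otimes P)$ have equal marginals on the
reference. On such an input, the outcome $\Phi^{\otimes n}$ has probability $\pi(P)$.
This proves necessity. Conversely, suppose that $\max\pi\le e^\epsilon\min\pi$, and
put $c=D\min\pi$. By \eqref{eq:pauli}, a joint state $\rho$ with reference marginal
$\rho_{\rm ref}$ satisfies
\[
c\,\rho_{\rm ref}\otimes I\le(\mathrm{id}\otimes\cN)(\rho)\le e^\epsilon c\,\rho_{\rm ref}\otimes I .
\]
This proves sufficiency.

Let $\pi$ minimize the mean weight under this constraint, and let $m$ be the minimum.
Rescale $\pi$ so that $1\le\pi\le e^\epsilon$. Then $\sum_P\pi(P)(|P|-m)=0$.
Replacing $\pi(P)$ by $e^\epsilon$ when $|P|\le m$, and by $1$ otherwise, cannot
increase this sum. So $\cB_{\lfloor m\rfloor,\epsilon}$ has mean weight at most $m$
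and is optimal.

For the rate, the constraint implies that every string has probability at most
$e^\epsilon/D^2$. Hence $\E x^W\le e^\epsilon(1-\tau_2+\tau_2x)^n$ for all
$x\in(0,1]$. If $\E W\le\tau n$, Jensen's inequality at
$x=\frac{\tau}{(d^2-1)(1-\tau)}$ gives $\epsilon\ge n\KL(\tau\|\tau_2)$. Conversely,
the shell mechanism used in \eqref{eq:upper} with $t=\lfloor\tau n\rfloor-1$ has
utility $f$ and
\[
\frac{\max\pi}{\min\pi}=1+\frac{1-q}q\cdot\frac{D^2}{L_t}
=O\big(n^2e^{n\KL(\tau\|\tau_2)}\big). \qedhere
\]
\end{proof}

\end{document}
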